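\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\Var}{Var}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}{Remark}

\title{On the Error Bounds for Higher Order Stochastic SINDy:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic SINDy recovers the drift and diffusion of a stochastic differential equation by regressing differences of a sampled trajectory on a dictionary of functions. Wanner and Mezi\'c introduced versions whose bias is of second order in the sampling period, and derived bias and variance bounds from weak and strong It\^o--Taylor expansions. We obtain the bounds of all six of their error theorems from one short argument that uses no iterated stochastic integrals. The conditional mean of each residual reduces to the error of a quadrature rule, and the centered residuals are orthogonal beyond lag one. We also make precise the sense in which the bounds hold and correct two constants. Examples show that the bounds can fail for unconditional moments under ergodicity alone.
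\end{abstract}

\section{Introduction}
When the equations of a system are unknown, one can try to fit them to measurements. The Sparse Identification of Nonlinear Dynamics (SINDy) algorithm \cite{BPK} does so by linear regression on a dictionary. It was extended to stochastic differential equations (SDEs) in \cite{BNC}. With sampling period $h=\Delta t$ and trajectory length $T$, the resulting estimates have bias $O(h)$. Their variance is $O(1/T)$ for the drift and $O(h/T)$ for the diffusion; see also \cite{FR}.

The main result of Wanner and Mezi\'c \cite[Theorems 6.1--6.4]{WM} is that a two step difference and a trapezoidal method lower the bias to $O(h^2)$ while keeping these variances. Their proof, the only one we know of, rests on the general It\^o--Taylor theorem and on moment estimates for multiple It\^o integrals \cite[Chapter 5]{KP}. The expansions are then matched method by method.

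Several ingredients used below are older. For linear systems, the trapezoidal method and its bias were studied by Bergstrom \cite{Be} and Sargan \cite{Sa}. Splitting an estimating equation into a martingale and a small conditional mean is standard \cite{BS}. The closest general theory is that of S{\o}rensen \cite{So}, who proves central limit theorems when $h\to0$ fast enough for the bias to be negligible. Bounding a Taylor remainder by the contractivity of the Markov semigroup is also standard (see, e.g., \cite[(2.2)]{Xu}), and higher order differences of the semigroup are used for policy evaluation in \cite{MZ,Mo}. Instrumental variables for a weak form of the regression are treated in \cite{RBD}.

In this paper we write the conditional mean of the residual exactly in terms of a quadrature error, so there are no expansions to match. The constants $1/2$, $1/3$ and $1/12$ of \cite{WM} are the masses of three classical Peano kernels. The hardest case, the trapezoidal estimate of the diffusion, becomes the single identity \eqref{eq:trap}. One orthogonality estimate and the It\^o isometry then give all the variances. Beyond It\^o's formula, the proof needs only the Burkholder--Davis--Gundy inequality and the ergodic theorem.

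Section \ref{sec:sde} fixes the assumptions, and Section \ref{sec:sindy} describes the methods and states the theorem. Section \ref{sec:proof} contains the proof. The examples of Section \ref{sec:ex}, which the proof does not use, explain the form of the statement.

\section{Review of SDEs}\label{sec:sde}
Let $X_t\in\R^d$ solve
\[dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad \Sigma=\tfrac12\sigma\sigma^*.\]
We write $\E_t$ for the conditional expectation given the past up to time $t$, and set
\[Y_t=X_t-X_0,\qquad M_t=\int_0^t\sigma(X_s)\,dW_s=Y_t-\int_0^t\mu(X_s)\,ds.\]

\subsection{Ergodicity}
We assume that $X$ and its sampled chains $(X_{nh})_{n\ge0}$ are ergodic with invariant law $\rho$. We take $X_0\sim\rho$; Remark \ref{re:start} covers other initial conditions. The symbol $|\cdot|$ denotes the Euclidean or operator norm, and $\|\cdot\|_q$ the norm in $L^q(\Prob)$ or $L^q(\rho)$. Thus $\|f(X_t)\|_q=\|f\|_q$ for all $t$.

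The dictionary $\theta$ is a row vector of functions, linearly independent in $L^2(\rho)$, so that $\langle\theta,\theta\rangle=\int\theta^*\theta\,d\rho$ is invertible. Throughout, $h\le1/2$ and $T=Nh\ge1$. Constants in $O(\cdot)$ depend on neither $h$ nor $T$, while $o(\cdot)$ refers to $T\to\infty$ with $h$ fixed.

\subsection{It\^o's Formula}
With $L^0=\sum_k\mu^k\partial_k+\sum_{k,l}\Sigma^{k,l}\partial_k\partial_l$ and $L^m=\sum_k\sigma^{k,m}\partial_k$, we have
\[df(X_t)=L^0f(X_t)\,dt+\sum_{m=1}^dL^mf(X_t)\,dW^m_t.\]
Remark 1 of \cite{WM} asks for enough smoothness and integrability of the coefficient functions to control the remainders, without fixing orders or exponents. We use the following explicit form.

\begin{assumption}\label{as}
The functions $\mu,\sigma$ are $C^4$ and $\theta$ is $C^2$. For $0\le m,m'\le d$ and every entry $f$ of $\mu$ or $\sigma$,
\[f,\ L^mf,\ L^mL^{m'}f\in L^8(\rho),\qquad \theta,\ L^m\theta\in L^4(\rho).\]
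\end{assumption}

The exponent $8$ is used only for the diffusion, where $\sigma\in L^8$ is already needed for the constants in \cite[Theorem 5.2]{WM} to be finite. For the drift, $4$ suffices.

Suppose $dZ=a\,dt+\gamma\cdot dW$ with $Z_0,a,\gamma$ bounded in $L^q$, $q\ge2$. The martingale property and the Minkowski and Burkholder--Davis--Gundy inequalities give
\begin{align}
\E_0Z_t&=Z_0+\int_0^t\E_0a_s\,ds,\label{eq:dynkin}\\
\|Z_t-Z_0\|_q&\le t\sup_{s\le t}\|a_s\|_q+K_q\sqrt t\,\sup_{s\le t}\|\gamma_s\|_q.\label{eq:incr}
\end{align}
In particular, over a time $O(h)$ the increments of $X$, $\mu(X)$ and $\sigma(X)$ are $O(h^{1/2})$ in $L^8$, and those of $\theta(X)$ are $O(h^{1/2})$ in $L^4$. Time derivatives below are meant in the integrated sense of \eqref{eq:dynkin}.

\begin{lemma}\label{le:smooth}
If $Z^1,Z^2$ are entries of $Y$, $M$, $\mu(X)$ or $\sigma(X)$, then $t\mapsto\E_0(Z^1_tZ^2_t)$ has two derivatives, bounded in $L^4$ on $[0,1]$.
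\end{lemma}
\begin{proof}
Write $dZ^k=a^k\,dt+\gamma^k\cdot dW$. By the product rule, $Z^1Z^2$ has drift $a^1Z^2+a^2Z^1+\gamma^1\cdot\gamma^2$. This is again a sum of products of two It\^o processes, so the rule applies a second time. At both steps, the drift and diffusion coefficients are sums of products of two factors, each bounded in $L^8$ by Assumption \ref{as} and \eqref{eq:incr}. Now use \eqref{eq:dynkin} twice.
\end{proof}

\section{SINDy for Stochastic Systems}\label{sec:sindy}
Suppose that the function to be estimated, $\mu^i$ or $\Sigma^{i,j}$, equals $\theta c$ for a coefficient vector $c$. Put $\theta_n=\theta(X_{nh})$. Each of the six methods computes $\tilde c$ from
\begin{equation}\label{eq:normal}
\sum_{n=0}^{N-1}\theta_n^*(y_n-\psi_n\tilde c)=0.
\end{equation}
Here $(y_n,\psi_n)$ is obtained from $(y_0,\psi_0)$ in the following table by shifting the trajectory by $nh$.
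\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|c|c|c|}
\hline
Method&$\psi_0$&$y_0$ (drift)&$y_0$ (diffusion)&$p$&$\kappa$\\ \hline
FD-Ord 1&$\theta_0$&$Y^i_h/h$&$Y^i_hY^j_h/(2h)$&1&$1/2$\\
FD-Ord 2&$\theta_0$&$(4Y^i_h-Y^i_{2h})/(2h)$&$(4Y^i_hY^j_h-Y^i_{2h}Y^j_{2h})/(4h)$&2&$1/3$\\
Trapezoidal&$(\theta_0+\theta_1)/2$&$Y^i_h/h$&$U^iU^j/(2h)$&2&$1/12$\\ \hline
\end{tabular}
\end{center}
In the last row, $U=Y_h-\frac h2(\mu(X_0)+\mu(X_h))$ is formed with the true drift, as in \cite[Theorem 6.4]{WM}. Let $err=\tilde c-c$ and
\begin{gather*}
C_1=|\langle\theta,\theta\rangle^{-1}|\,\|\theta\|_2,\qquad C_2=|\langle\theta,\theta\rangle^{-1}|^2\,\|\theta\|_4^2,\qquad S=\Sigma^{i,i}\Sigma^{j,j}+(\Sigma^{i,j})^2,\\
g=L^0\Sigma^{i,j}+\mu^i\mu^j+\sum_k\left(\Sigma^{i,k}\partial_k\mu^j+\Sigma^{j,k}\partial_k\mu^i\right).
\end{gather*}
The bounds $B$ for the bias and $V$ for the variance, $\Var Z=\E|Z-\E Z|^2$, are as follows.
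\begin{center}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|l|c|c|}
\hline
&$B$&$V$\\ \hline
Drift, all methods&$\kappa C_1\big(\|(L^0)^p\mu^i\|_2+O(h)\big)h^p$&$C_2\big(\sum_m\|\sigma^{i,m}\|_4^2+O(h^{1/2})\big)/T$\\
Diffusion, $p=1$&$\frac12C_1\big(\|g\|_2+O(h)\big)h$&$C_2\big(\|S\|_2+O(h^{1/2})\big)h/T$\\
Diffusion, $p=2$&$O(h^2)$&$O(h/T)$\\ \hline
\end{tabular}
\end{center}

\begin{theorem}\label{th:main}
Under Assumption \ref{as}, the following hold for each of the six methods and all sufficiently small $h$.
\begin{enumerate}
\item[(i)] Almost surely, \eqref{eq:normal} has a unique solution for all large $T$. Whenever the solution is unique,
\begin{equation}\label{eq:decomp}
err=b+J(\zeta+\eta),\qquad |b|\le B,\qquad \E\zeta=0,\qquad \Var\zeta\le V.
\end{equation}
The vector $b$ is deterministic and independent of $T$, and the matrix $J$ tends to $I$ almost surely. The term $\eta$ is the average over $X_0,\dots,X_{(N-1)h}$ of a function with mean zero and $L^2(\rho)$ norm $O(h^p)$.
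\item[(ii)] Let $G$ be the event that the solution is unique and $|J|\le1+h$. Then $\Prob(G)\to1$ and
\[|\E(err\mid G)|\le B+h^p\,o(1).\]
If $\|\eta\|_2^2=O(h^2/T)$, then also
\[\Var(err\mid G)\le V+o(1/T).\]
This condition holds if $X$ has a spectral gap, meaning that for some $K,\lambda>0$ we have $\|\E_0f(X_t)\|_2\le Ke^{-\lambda t}\|f\|_2$ for all $t\ge0$ and all $f$ of mean zero.
\end{enumerate}
\end{theorem}

Part (i) gives Theorems 5.1, 5.2 and 6.1--6.4 of \cite{WM} under ergodicity alone, in the sense in which they are derived there. In that paper $o(1)$ stands for the error of a time average, and it is carried outside expectations as if it were constant. In \eqref{eq:decomp} these errors are displayed as $J=I+o(1)$ and $\eta=h^p\,o(1)$. Part (ii) goes further and accounts for their randomness.

\begin{remark}\label{re:literal}
Read as claims about unconditional moments under ergodicity alone, Theorems 6.2 and 6.3 of \cite{WM} are false. Neither the event $G$ nor the condition on $\eta$ can be omitted from (ii); see Sections \ref{ex:ou} and \ref{ex:slow}. We have also corrected two constants. Theorem 5.2 of \cite{WM} has an extra factor $1/4$ in $V$, and Theorem 6.2 has $\|\sigma^{i,m}\|_2$ in place of $\|\sigma^{i,m}\|_4$; see Section \ref{ex:const}. Finally, we read the ``mean squared error'' of Theorem 6.1 as the variance, as its proof does, since $b$ persists as $T\to\infty$.
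\end{remark}

\section{Numerical Analysis of the Methods}\label{sec:proof}
Define the residual $e_n=y_n-\psi_nc$ and let $r=\E_0e_0$, a function of $X_0$. To each method we attach a quadrature error $R$. In the order of the first table, these are
\begin{align*}
R[v]&=\frac1h\int_0^hv-v(0)&&=\frac1h\int_0^h(h-s)\,v'(s)\,ds,\\
R[v]&=\frac1{2h}\Big(4\int_0^hv-\int_0^{2h}v\Big)-v(0)&&=-\frac1{4h}\int_0^{2h}\big((2h-s)^2-4(h-s)_+^2\big)\,v''(s)\,ds,\\
R[v]&=\frac1h\int_0^hv-\frac{v(0)+v(h)}2&&=-\frac1{2h}\int_0^hs(h-s)\,v''(s)\,ds.
\end{align*}
The expressions on the right follow by integration by parts. Each kernel has one sign and total mass $\kappa h^p$, so Minkowski's inequality gives, for random $v$,
\begin{equation}\label{eq:peano}
\|R[v]\|_q\le\kappa h^p\sup_{s\le2h}\|v^{(p)}(s)\|_q.
\end{equation}

\subsection{Drift}
Let $v(s)=\E_0\mu^i(X_s)$. Since $\E_0Y^i_t=\int_0^tv$, all three methods have $r=R[v]$. By \eqref{eq:dynkin}, $v^{(p)}(s)=\E_0(L^0)^p\mu^i(X_s)$. Hence
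\begin{equation}\label{eq:driftmean}
\|r\|_q\le\kappa h^p\,\|(L^0)^p\mu^i\|_q,\qquad q=2,4.
\end{equation}

The three methods also share their leading noise term. Put
\[\Delta_n=X^i_{(n+1)h}-X^i_{nh},\qquad \xi_n=\int_{nh}^{(n+1)h}\theta(X_s)^*\,dM^i_s.\]
Then $hy_n=(1-\omega)\Delta_n+\omega\Delta_{n+1}$, where $\omega=-1/2$ for FD-Ord 2 and $\omega=0$ otherwise. For $l=0,1$,
\[\theta_0^*\Delta_l-\xi_l=\theta_0^*\int_{lh}^{(l+1)h}\mu^i(X_s)\,ds+\int_{lh}^{(l+1)h}(\theta_0-\theta(X_s))^*\,dM^i_s.\]
This is $O(h)$ in $L^2$, by the It\^o isometry, H\"older's inequality and $\|\theta_0-\theta(X_s)\|_4=O(h^{1/2})$. Therefore
\begin{equation}\label{eq:driftnoise}
\|\theta_n^*e_n-\nu_n\|_2=O(1),\qquad\text{where}\quad \nu_n=\frac{(1-\omega)\xi_n+\omega\xi_{n+1}}h,\quad \E_{nh}\nu_n=0.
\end{equation}
The terms containing $\omega$ telescope, and the isometry gives
\begin{equation}\label{eq:tele}
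\Big\|\frac1N\sum_{n<N}\nu_n\Big\|_2=\frac1T\Big\|\int_0^T\theta(X_s)^*dM^i_s+\omega(\xi_N-\xi_0)\Big\|_2\le\frac{\|\theta\|_4\big(\sum_m\|\sigma^{i,m}\|_4^2\big)^{1/2}+O(h^{1/2})}{\sqrt T}.
\end{equation}

\subsection{Diffusion}
For $Z=Y$ or $Z=M$, let
\[v_Z(s)=\E_0\Big(\Sigma^{i,j}(X_s)+\tfrac12Z^i_s\,\mu^j(X_s)+\tfrac12Z^j_s\,\mu^i(X_s)\Big).\]
By Lemma \ref{le:smooth}, $v_Z'$ and $v_Z''$ are bounded in $L^4$. The product rule gives $\frac12\E_0(Y^i_tY^j_t)=\int_0^tv_Y$, so both forward differences have $r=R[v_Y]$.

For the trapezoidal method, $U=M_h+hQ$, where $Q=R[s\mapsto\mu(X_s)]$ is the quadrature error along the path. As $Q$ is an average of increments of $\mu(X)$, we have $\|Q\|_8=O(h^{1/2})$. Since $M$ is a martingale,
\[\E_0(M^i_hM^j_h)=2\int_0^h\E_0\Sigma^{i,j}(X_s)\,ds,\qquad \E_0\big(M^i_h\,\mu^j(X_s)\big)=\E_0\big(M^i_s\,\mu^j(X_s)\big)\quad(s\le h).\]
Multiplying out $U^iU^j$ therefore yields
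\begin{equation}\label{eq:trap}
r=R[v_M]+\frac h2\,\E_0(Q^iQ^j).
\end{equation}
By \eqref{eq:peano}, and because $Y_h$, $Y_{2h}$ and $U$ are $O(h^{1/2})$ in $L^8$, all three methods satisfy
\begin{equation}\label{eq:diff}
\|r\|_4=O(h^p),\qquad \|\theta_0^*e_0\|_2=O(1).
\end{equation}

Explicit constants are needed only for FD-Ord 1. The product rule gives $v_Y'(0)=g(X_0)$. By \eqref{eq:incr}, $Y_h=\sigma(X_0)W_h+O(h)$ in $L^8$, and replacing $Y_h$ with $\sigma(X_0)W_h$ changes $e_0$ by $O(h^{1/2})$ in $L^4$. After this replacement, $\E_0e_0^2=S(X_0)$ by the formula for Gaussian fourth moments. Thus
\begin{equation}\label{eq:diff1}
\|r\|_2\le\frac h2\big(\|g\|_2+O(h)\big),\qquad \|\theta_0^*e_0\|_2^2\le\|\theta\|_4^2\,\|S\|_2+O(h^{1/2}).
\end{equation}

\subsection{Error in the Coefficients}
\begin{proof}[Proof of Theorem \ref{th:main}]
Let $\hat A=\frac1N\sum_{n<N}\theta_n^*\psi_n$ and $A=\E\hat A$. By \eqref{eq:dynkin}, $A=\langle\theta,\theta\rangle+O(h)$. So for small $h$ it is invertible, with $|A^{-1}|=(1+O(h))|\langle\theta,\theta\rangle^{-1}|$. By ergodicity, $\hat A\to A$ almost surely. Hence $\hat A$ is eventually invertible and $J=\hat A^{-1}A\to I$.

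Define
\[b=A^{-1}\E(\theta_0^*e_0)=A^{-1}\E(\theta_0^*r),\qquad z_n=\theta_n^*(e_n-\psi_nb),\qquad \phi(X_{nh})=\E_{nh}z_n.\]
Then $|b|\le|A^{-1}|\|\theta\|_2\|r\|_2\le B$ by \eqref{eq:driftmean}, \eqref{eq:diff} and \eqref{eq:diff1}. The choice of $b$ gives $\int\phi\,d\rho=0$, and
\[\|\phi\|_2\le\|\theta\|_4\big(\|r\|_4+\|\theta\|_4|b|\big)=O(h^p).\]
Equation \eqref{eq:normal} says that $\hat A(err-b)=\frac1N\sum_{n<N}z_n$. This is the decomposition in \eqref{eq:decomp}, with
\[\zeta=\frac{A^{-1}}N\sum_{n<N}(z_n-\E_{nh}z_n),\qquad \eta=\frac{A^{-1}}N\sum_{n<N}\phi(X_{nh}).\]

Clearly $\E\zeta=0$. To bound its variance, let $(w_n)$ be a stationary sequence with $w_n$ determined by the past up to time $(n+l)h$. The variables $w_n-\E_{nh}w_n$ are orthogonal at lags $l$ and greater, so
\begin{equation}\label{eq:orth}
\Big\|\frac1N\sum_{n<N}(w_n-\E_{nh}w_n)\Big\|_2^2\le(2l-1)\,\|w_0\|_2^2\,\frac hT.
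\end{equation}
Note that $z_n=\theta_n^*e_n+O(h^p)$ in $L^2$. For the diffusion, take $w_n=z_n$, with $l=2$ for FD-Ord 2 and $l=1$ otherwise. Then \eqref{eq:diff} and \eqref{eq:diff1} give $\Var\zeta\le V$. For the drift, take $w_n=z_n-\nu_n$ and $l=2$. By \eqref{eq:driftnoise} and \eqref{eq:orth},
\begin{equation}\label{eq:lead}
\Big\|A\zeta-\frac1N\sum_{n<N}\nu_n\Big\|_2=O\big(\sqrt{h/T}\big),
\end{equation}
and \eqref{eq:tele} gives $\Var\zeta\le V$. This proves (i).

For (ii), $J\to I$ implies $\Prob(G)\to1$. By \eqref{eq:decomp},
\[\delta^2:=\E\big(|err-b|^2\mid G\big)\le\frac{(1+h)^2}{\Prob(G)}\big(\|\zeta\|_2+\|\eta\|_2\big)^2.\]
We have $|\E(err\mid G)|\le|b|+\delta$ and $\Var(err\mid G)\le\delta^2$. The mean ergodic theorem gives $\|\eta\|_2\to0$, so $\delta\to0$, which is the first bound. If $\|\eta\|_2^2=O(h^2/T)$, then both $\eta$ and the factor $(1+h)^2$ are absorbed by the $O(\cdot)$ term in $V$, which is the second. Finally, with a spectral gap, summing the covariances gives
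\[\|\eta\|_2^2\le\frac{2K\,|A^{-1}|^2\,\|\phi\|_2^2}{N(1-e^{-\lambda h})}=O(h^{2p}/T).\qedhere\]
\end{proof}

\begin{remark}
The consistency statement \cite[Theorem 4.1]{WM} also follows. Let $h\to0$ and $T\to\infty$ at any relative rate. Then $b$, $\zeta$ and $\eta$ tend to zero in $L^2$. By \eqref{eq:incr}, $\hat A$ is within $O(h^{1/2})$ in $L^1$ of $\frac1T\int_0^T(\theta^*\theta)(X_t)\,dt$, so $J\to I$ in probability. Thus $err\to0$ in probability.
\end{remark}

\begin{remark}\label{re:start}
When $\sigma$ is positive definite, as in \cite{WM}, the initial law in Theorem \ref{th:main} may be arbitrary. The transition probabilities are then mutually equivalent, so the law of $X_{nh}$ tends to $\rho$ in total variation by Doob's theorem \cite{KS}. Such convergence allows the chain to be coupled with a stationary copy so that the two agree after a finite random time \cite{Th}. Under this coupling only finitely many of the terms $z_n$ and $\theta_n^*\psi_n$ change. So (i) holds with the same $b$ and $\zeta$, and with $\eta$ changed by at most $H/N$ for a finite random variable $H$. Part (ii) holds once $G$ is intersected with $\{H\le N^{1/4}\}$, since $N^{-3/4}=o(T^{-1/2})$.
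\end{remark}

\section{Examples}\label{sec:ex}
The following scalar, stationary examples justify Remark \ref{re:literal}. Each satisfies Assumption \ref{as} and has smooth coefficients with bounded derivatives of all orders, which is the sufficient condition offered in \cite[Remark 1]{WM}.

\subsection{Ornstein--Uhlenbeck Process}\label{ex:ou}
Let $dX=-X\,dt+dW$ and $\theta(x)=x$, and write $x_n=X_{nh}$. The trapezoidal estimate of the drift is
\[\tilde c=\frac2h\left(1-\frac{2\sum_{n<N}x_n^2}{\sum_{n<N}x_n(x_n+x_{n+1})}\right).\]
Given $x_0,\dots,x_{N-1}$, the numerator of the fraction is a positive constant and its denominator is a nondegenerate Gaussian. Hence $\E|\tilde c|=\infty$ for every $h$ and $N$, and the unconditional mean does not exist. This behavior is familiar for exactly identified instrumental variable estimators \cite{Ki}.

\subsection{A Slowly Mixing Process}\label{ex:slow}
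Let $\mu(x)=-x/(1+x^2)$ and $\sigma=1$, so that $\rho$ is the Cauchy law. Estimate $\Sigma=1/2$ by FD-Ord 2 with $\theta=1$. Then $J=1$, the event $G$ is certain, and $\E\,err=b$. We have $r=R[v]$ with $v(s)=\E_0(Y_s\mu(X_s))$. Two applications of the product rule, followed by integration by parts using $\rho'=2\mu\rho$, give
\[\E v''(0)=\int\big(\mu L^0\mu+(L^0\mu)'+L^0(\mu^2+\mu')\big)\,d\rho=\tfrac12\|\mu'\|_2^2.\]
So $b/h^2\to-\|\mu'\|_2^2/6$ as $h\to0$. Fix a small $h$, so that $b\ne0$. Since $|Y_s|\le s+|W_s|$, the function $r(x)$ is bounded and tends to $0$ as $|x|\to\infty$.

Suppose $|X_0|\ge k\sqrt T$ with $k\ge3$. While $|X_t|\ge|X_0|/2$ and $t\le T$, the drift moves the path by at most $2T/|X_0|\le|X_0|/4$. By the maximal inequality for $W$, the path leaves this region before time $T$ with probability at most $16/k^2$. For a large $k$, independent of $T$, it follows that
\[|\E_0\,err|=\Big|\frac1N\sum_{n<N}\E_0\,r(X_{nh})\Big|\le\sup_{|x|\ge k/2}|r(x)|+\frac{16}{k^2}\sup|r|\le\frac{|b|}2.\]
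Therefore $\Var(err)\ge\frac14b^2\rho(|x|\ge k\sqrt T)$, and this lower bound is of order $T^{-1/2}$. Ergodicity alone does not give a variance of order $1/T$.

\subsection{The Two Constants}\label{ex:const}
Estimate the diffusion of the Ornstein--Uhlenbeck process by FD-Ord 1 with $\theta=1$, so that $C_2\|S\|_2=1/2$. Squares of centered, jointly Gaussian variables are nonnegatively correlated. Hence $\Var(err)\ge\Var(y_0)/N=(\frac12+O(h))h/T$, which rules out a factor $1/4$.

Next, let $\rho$ be a mixture of two nondegenerate centered Gaussians whose moments satisfy $m_4>9m_2^2$. It is invariant for $\mu(x)=-x$ and $\sigma^2(x)=2\rho(x)^{-1}\int_x^\infty y\rho(y)\,dy$. Integration by parts gives $\int\sigma^2d\rho=2m_2$ and $\int x^2\sigma^2d\rho=2m_4/3$. For the trapezoidal drift estimate with $\theta(x)=x$, \eqref{eq:lead} and the isometry give
\[T\Var\zeta=\frac{2m_4}{3m_2^2}+O(h^{1/2}).\]
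The leading term exceeds $C_2\|\sigma\|_2^2=2\sqrt{m_4}/m_2$, so the $L^4$ norm in $V$ cannot be replaced by the $L^2$ norm.

\section{Conclusion}
The error bounds of \cite{WM} do not require It\^o--Taylor expansions. The bias is governed by an ordinary quadrature rule applied to a conditional mean, and the variance by the orthogonality of the centered residuals. Ergodicity is enough to separate these two contributions. They become bounds on the moments of the estimate once nearly singular regressions are excluded and, for the variance, correlations decay fast enough.

\end{document}
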